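\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Meta-stable Clustering in Causal Attention\\ Follows an Elder Rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the meta-stable states that causal self-attention on the circle reaches from $n$ independent uniform tokens, when the inverse temperature $\beta$ is large and $n$ is of order $\sqrt\beta$. At every depth $t$ with $1\ll\log t\ll\beta$ the configuration is given by a combinatorial rule: merge the closest pair of tokens into the earlier of the two, and repeat until all angular distances exceed $\sqrt{2\log t/\beta}$. The rule gives the positions of the clusters, their sizes, and the destination of almost every token. There are $(\kappa+o(1))\pi\sqrt{2\beta/\log t}$ clusters, where $\kappa\in(1/2,2/3]$ is a universal constant, smaller than R\'enyi's parking constant. This answers the capture question of \citet{KPR}. When $n\asymp\sqrt\beta$, nearly all strong R\'enyi centers collect a proportional share of the tokens, at a depth independent of $n$ and $\beta$. When $n/\sqrt\beta\to\infty$, we prove that capture at bounded depth is impossible.
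\end{abstract}

\section{Introduction}

The tokens in a deep Transformer can be modeled as particles on a sphere, with depth in the role of time \citep{Sander,GLPR}. In the simplest such models the particles eventually collapse to one point. Simulations show something more informative: the tokens first gather into many clusters, which survive for a very long time. These \emph{meta-stable} clusters are what a network of finite depth produces, so one would like to know where they form, how many there are, and which tokens they contain.

For causal attention, in which a token sees only its predecessors, \citet{KPR} proposed an answer based on R\'enyi parking. A token far from all its predecessors, called a strong R\'enyi center, should stay in place and collect later tokens. They proved that such centers move slowly. They also proved that artificially frozen centers attract the other tokens as $t\to\infty$, without a rate. They left the link between these facts as an open problem: to show that the centers of the true dynamics capture $\Omega(n)$ tokens in time $O(1)$, or at least that they capture an unbounded number. Their simulations also show clusters that strong centers do not explain.

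\medskip
\noindent\textbf{Our contributions.} We work in the setting of that problem: independent uniform tokens on the circle, with identity query, key and value matrices. Nothing is frozen, and the initial tokens need not be separated or clustered. Our main result (Theorem~\ref{thm:main}) shows that for $n=O(\sqrt\beta)$, with any implied constant, the dynamics follow an explicit merging procedure, the \emph{elder rule}. The description holds from large constant depths up to depths $e^{o(\beta)}$. It yields the asymptotic number of clusters (Corollary~\ref{cor:count}) and the capture property of strong R\'enyi centers (Corollary~\ref{cor:capture}). It also corrects the parking picture: neither kind of R\'enyi center gives the set of clusters (Proposition~\ref{prop:kappa} and Table~\ref{tab:centers}). Finally, the condition $n=O(\sqrt\beta)$ is necessary for clustering at bounded depth. In longer contexts almost all tokens stay still until depth of order $\log(n/\sqrt\beta)$ (Theorem~\ref{thm:frozen}).

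\begin{table}[t]
\centering
\caption{Candidate cluster centers at angular separation $\delta=\sqrt{2\log t/\beta}$.}
\label{tab:centers}
\smallskip
\begin{tabular}{lcl}
\toprule
Centers & Number per length $\delta$ & Relation to the clusters at depth $t$\\
\midrule
Strong R\'enyi centers & $1/2$ & Miss a positive fraction\\
Leaders of the elder rule & $\kappa\in(1/2,2/3]$ & Asymptotically exact\\
R\'enyi centers & $0.7475\ldots$ & Miss some and add spurious ones\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Related work.} For unmasked attention, \citet{GKPR} proved meta-stability from configurations that are already grouped. \citet{BPA1} analyzed the first departure from the uniform state in the mean-field regime. \citet{BPA2} showed that, among a fixed finite set of clusters, the closest pair merges first as $\beta\to\infty$. That is the closest precedent for our merging rule; see \citet{Rigollet} for a survey. Here the number of clusters diverges, and they must first be shown to form out of strongly interacting tokens.

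For causal attention, most work since \citet{KPR} concerns the final configuration \citep{Abella,Nguyen,Yi}. \citet{DGR} proved a quantitative mean-field limit at fixed $\beta$ for a causal model without the softmax denominator. Theorem~\ref{thm:frozen} is an estimate of the same kind for the softmax model, uniform in $\beta$.

The principle that exponentially weak forces remove the shortest gap first goes back to the Allen--Cahn equation \citep{CarrPego}. The resulting coarsening models are studied in \citet{DGY}, \citet{MNP} and \citet{FMRT}. Our rule differs from those in that the order of the tokens decides which end of the gap survives. Its name is borrowed from persistent homology \citep{EH}. Parts (a) and (b) of Lemma~\ref{lem:basic} below adapt the slow-motion lemma of \citet{KPR}.

\section{Causal attention}

With identity query, key and value matrices, the causal attention dynamics of \citet{KPR} on the circle are
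\begin{equation}\tag{CSA}\label{eq:csa}
\dot\phi_k=\frac{\sum_{j\le k}e^{\beta\cos(\phi_j-\phi_k)}\sin(\phi_j-\phi_k)}{\sum_{j\le k}e^{\beta\cos(\phi_j-\phi_k)}},\qquad k=1,\dots,n .
\end{equation}
The interaction range is $\beta^{-1/2}$, and we take it as the unit of length. Thus $y_k=\sqrt\beta\,\phi_k$ moves on a circle $\T$ of length
\[
\Lambda=2\pi\sqrt\beta ,
\]
and $|\cdot|$ denotes distance on $\T$. Put $U(u)=\beta(1-\cos(u/\sqrt\beta))$ and $G=e^{-U}$. Then \eqref{eq:csa} becomes
\begin{equation}\label{eq:field}
\dot y_k=v_k(y_k,t),\qquad v_k=\frac{\partial_yW_k}{1+W_k},\qquad W_k(y,t)=\sum_{j<k}G(y-y_j(t)).
\end{equation}
Two tokens at distance $s$ meet after a time of roughly
\[
t_s:=1/G(s),\qquad\text{where }\ \log t_s=(1+o(1))s^2/2\ \text{ for } s=o(\Lambda).
\]
The initial positions $z_k=y_k(0)$ are independent and uniform. A trajectory does not depend on later tokens, so we regard $z_1,\dots,z_n$ as the beginning of an infinite sequence. We often name a token by its initial position.

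\section{The elder rule}\label{sec:rule}

Fix a separation $r>0$. A token is a \emph{strong R\'enyi center} if no earlier token lies within distance $r$ of it. It is a \emph{R\'enyi center} if no earlier R\'enyi center does. The dynamics select a third set.

\medskip
\noindent\textbf{Elder rule.} At scale $s=0$ all tokens are alive and each is assigned to itself. Increase $s$. Whenever two living tokens have initial positions at distance $s$, the later one dies, and all tokens assigned to it are reassigned to the earlier one. The tokens alive at scale $r$ are the \emph{$r$-leaders}, and $\pi_r(z_k)$ is the initial position of the $r$-leader to which token $k$ is assigned.
\medskip

Ties have probability zero. The value $\pi_r(z_k)$ depends only on $z_1,\dots,z_k$, so the rule is defined for the infinite sequence. The $r$-leaders are more than $r$ apart and include all strong R\'enyi centers. The tokens of the infinite sequence assigned to a leader are dense in an arc, its \emph{basin}.

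After lengths are divided by $r$, the leaders and their basins have a local limit as $\Lambda/r\to\infty$. It is obtained by running the rule up to scale $1$ on a unit-rate Poisson process on $\R\times(0,\infty)$, whose second coordinate gives the order of the tokens (Section~\ref{app:frames}). Let $\kappa$ be the mean number of $1$-leaders per unit length in this \emph{line model}.

\begin{proposition}\label{prop:kappa}
We have $1/2<\kappa\le2/3$. A positive fraction of the leaders are not R\'enyi centers. Almost surely, every basin has positive length.
\end{proposition}

The proof is in Section~\ref{app:kappa}. For comparison, R\'enyi centers have density $0.7475\ldots$ \citep{Renyi}.

\section{Meta-stable clustering}

Fix $\rho>0$. We consider any sequence of parameters $(\beta,n,r,\eta)$ with
\begin{equation}\label{eq:regime}
r\to\infty,\qquad r/\Lambda\to0,\qquad nr/\Lambda\to\infty,\qquad n\le\rho\Lambda,\qquad \eta\to0 ,
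\end{equation}
and the range of depths
\[
\cT=\big\{t\ge1:\ |\sqrt{2\log t}-r|\le\eta r\big\}.
\]
The third condition in \eqref{eq:regime} says that an arc of length $r$ contains many tokens. The constant $\rho$ is arbitrary, so each token may start with many others inside its interaction range.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, fix $M>0$, and let $\cA\subset\T$ be a deterministic arc of length $Mr$. With probability tending to one, the following hold for all $t\in\cT$.
\begin{itemize}
\item[(i)] Every $r$-leader in $\cA$ stays within $1/r$ of its initial position during $[0,t]$.
\item[(ii)] Every token that lies in $\cA$ at depth $t$ is within $1/r$ of the initial position of an $r$-leader.
\item[(iii)] All but $o(nr/\Lambda)$ of the tokens that start in $\cA$ satisfy $|y_k(t)-\pi_r(z_k)|\le1/r$.
\item[(iv)] If an $r$-leader in $\cA$ has a basin of length $b$, then at depth $t$ there are $(b+o(r))\,n/\Lambda$ tokens within $1/r$ of its initial position.
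\end{itemize}
\end{theorem}

The limits in \eqref{eq:regime} may be approached arbitrarily slowly. The theorem therefore covers large constant depths, with an error that is small uniformly in $n$ and $\beta$. It also covers depths $e^{c\beta}$ with $c$ small. Applied at finitely many multiples of $r$ at once, it identifies which clusters merge with which.

The proof is in Section~\ref{app:main}. The main obstacle is that a token may balance at the unstable point between two clusters, attract later tokens, and keep the gap from opening. This lasts forever with probability zero, but we need a bound on how long it lasts. Randomness of the token's own starting point gives a poor bound: by depth $T$ the flow may have contracted its law by a factor exponential in $T$, and the resulting delays multiply from one token to the next.

We use the distant tokens instead. A distant predecessor exerts an extremely small force of known sign. Scalar flows preserve order, so its effect cannot be cancelled, and the instability amplifies it. Hence, from a given starting point, only a few positions in the sequence lead to balance (Lemma~\ref{lem:empty}). This empties one short interval on each boundary between basins. A deterministic argument then shows that the empty interval grows as the elder rule prescribes (Lemma~\ref{lem:prop}).

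\subsection{The number of clusters}

Let $\cN(t)$ be the number of maximal token-free arcs longer than $r/2$ at depth $t$. This is the number of groups into which such gaps split the tokens.

\begin{corollary}\label{cor:count}
Assume \eqref{eq:regime}. With probability tending to one, uniformly in $t\in\cT$, all but $o(n)$ tokens satisfy $|y_k(t)-\pi_r(z_k)|\le1/r$, and
\[
\cN(t)=(\kappa+o(1))\,\frac{\Lambda}{r}=(\kappa+o(1))\,\pi\sqrt{\frac{2\beta}{\log t}} .
\]
\end{corollary}

The factor $\sqrt\beta$ is the one predicted by \citet{GLPR} and \citet{KPR}. The constant does not depend on $n$ or $\rho$.

\subsection{Capture by strong R\'enyi centers}

There are about $\Lambda/(2r)$ strong R\'enyi centers of separation $r$, so a proportional share of the tokens is of order $nr/\Lambda$. These centers persist until depth about $e^{r^2/2}$. They receive their share by a depth that is an arbitrarily small power of this.

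\begin{corollary}\label{cor:capture}
For all $\rho\ge1$, $\theta\in(0,1]$ and $\eps>0$ there are $a,r_0>0$ with the following property. Let $\Lambda/\rho\le n\le\rho\Lambda$ and $r_0\le r\le\Lambda/r_0$, and put $t=e^{\theta^2r^2/2}$. Call a strong R\'enyi center of separation $r$ successful if it moves at most $\eps$ during $[0,t]$ and at least $a\,nr/\Lambda$ tokens lie within $\eps$ of it at depth $t$. Then the expected number of unsuccessful centers is at most $\eps\Lambda/r$.
\end{corollary}

For fixed $r$ the depth is independent of $n$ and $\beta$. For a fixed angular separation $r/\sqrt\beta$, each successful center holds $\Omega(n)$ tokens. By causality we may also apply the corollary to the first $\lceil\Lambda\rceil$ tokens of a longer sequence. So for \emph{every} $n\ge\Lambda$, nearly all strong centers capture $\Omega(r)$ tokens, an unbounded number as $r\to\infty$. Both corollaries are proved in Section~\ref{app:cor}.

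\section{Long contexts}

When $n\gg\Lambda$, a late token sees a nearly uniform cloud of predecessors whose forces almost cancel. The early centers are too light to matter.

\begin{theorem}\label{thm:frozen}
There is an absolute constant $C$ such that, for all $\beta\ge1$, $k\ge1$ and $t\ge0$,
\[
\E\int_0^t|\dot y_k(t')|\,dt'\le Ce^{Ct}\sqrt{\Lambda/k}.
\]
\end{theorem}

The proof is in Section~\ref{app:frozen}. If $n/\Lambda\to\infty$ and $t\le(4C)^{-1}\log(n/\Lambda)$, then with probability tending to one all but $o(n)$ tokens have moved a vanishing fraction of the interaction range. Hence the condition $n=O(\Lambda)$ cannot be removed from Theorem~\ref{thm:main} or Corollary~\ref{cor:capture}.

The estimate also settles the most literal reading of the capture question. At bounded depth the mean angular displacement is $O((n\Lambda)^{-1/2})$. The empirical distribution of the angles therefore tends to the uniform one as $n\to\infty$, however $\beta\ge1$ varies, and no single center gathers $\Omega(n)$ tokens in time $O(1)$.

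\section{Limitations}

We treat the circle, identity matrices and uniform initialization. The proof uses the order of the circle and the fact that attention weights never vanish, and we do not know how to extend it to higher dimensions. For $n\gg\sqrt\beta$ we describe the first $O(\sqrt\beta)$ tokens, and we show that almost all tokens are at rest until depth of order $\log(n/\sqrt\beta)$. What the late tokens do after that remains open. We give no useful rate in Theorem~\ref{thm:main} and no closed form for $\kappa$.

\appendix

\section{Properties of the elder rule}

\subsection{Frames and chains}\label{app:frames}

We realize the tokens as the points $(z_k,\tau_k)$ of a unit-rate Poisson process on $\T\times(0,\infty)$, listed by increasing \emph{birth time} $\tau_k$. Birth times only record the order of the tokens and are unrelated to the time $t$ of the dynamics. We identify short arcs with intervals of $\R$.

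Living tokens at scale $s$ are more than $s$ apart. Every merger is therefore between neighboring living tokens, and $\pi_s$ is weakly order preserving.

An \emph{$s_*$-frame} is an interval whose endpoints are tokens that are earlier than all tokens inside it and have no earlier token within distance $s_*$. Its endpoints are $s_*$-leaders. Up to scale $s_*$, the rule inside it is not affected by tokens outside.

For $i\ge1$ let $F_i$ be the event that the two earliest tokens in $[-3\cdot2^ir,\,3\cdot2^ir]$ lie one in each of the intervals $\pm[2^ir,2^{i+1}r]$. On $F_i$ these two tokens bound a $2r$-frame, and $\P(F_i)=1/18$. On the line, the maps $(z,\tau)\mapsto(cz,\tau/c)$ preserve the law of the Poisson process. The map with $c=2$ is mixing, because its iterates move any compact subset of $\R\times(0,\infty)$ off any other. By the ergodic theorem,
\begin{equation}\label{eq:frames}
\text{almost surely, infinitely many of the events $F_i$ occur on the line.}
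\end{equation}
Running the rule inside frames thus defines it on the line. Up to an event of arbitrarily small probability, the leaders and basins that meet an arc of length $O(r)$ are determined by the tokens within distance $O(r)$ of it. This gives the local limit stated in Section~\ref{sec:rule}.

A \emph{chain} is a sequence of open intervals $I_0\supset I_1\supset\dots\supset I_m$, called \emph{cells}, in which $I_0$ is an $s_*$-frame and $I_i$ is one of the two pieces into which the earliest token in $I_{i-1}$ cuts it. Its \emph{skeleton} is the set of endpoints of its cells. On each side of $I_m$, skeleton points farther from $I_m$ are earlier. A cell $(A,B)$ is \emph{open at scale $s$} if $\pi_s(A)\ne\pi_s(B)$.

\begin{lemma}\label{lem:skeleton}
For $s\le s_*$, running the rule on the skeleton alone gives the correct value of $\pi_s$ at every skeleton point. If $I_m=(A,B)$ is open at scale $s$, then $\pi_s(A)\le A$ and $\pi_s(B)\ge B$ are the nearest living skeleton points on the two sides of $I_m$.
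\end{lemma}

\begin{proof}
Let $z$ cut the cell $(A',B')$, so that $A'$ and $B'$ are its neighbors among earlier tokens. While $z$ is alive no merger crosses it, so its nearest living earlier tokens are $\pi_s(A')$ and $\pi_s(B')$. It dies at the first $s$ at which one of these is at distance $s$, and follows that token afterwards. The same recursion holds for the skeleton alone, which proves the first claim by induction. If $I_m$ is open, no merger of skeleton points has crossed it, which gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

\emph{Lower bound.} Strong centers have density $\int_0^\infty e^{-2\tau}d\tau=1/2$. With positive probability the first four tokens in $[-5,5]$ lie, in order of birth, within $0.01$ of $0,\ 0.6,\ 1.1,\ 2$. The third merges into the second, the second merges into the first, and the fourth is a $1$-leader. But the third is a R\'enyi center, so the fourth is neither a R\'enyi center nor a strong one. By stationarity such leaders have positive density.

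\emph{Upper bound.} Add two tokens $(0,\tau)$ and $(x,\tau')$ to the process. While both are alive, the tokens to their left, between them, and to their right evolve independently. Let $S_s(\tau)$ be the probability that an added token born at $\tau$ survives to scale $s$ against the tokens on one side of it. Let $w(\tau,\tau',x)$ be the probability that both added tokens survive to scale $x/2$ against the tokens between them. On that event, all tokens between them are dead at scale $x/2$.

We claim that $w$ is nonincreasing in $x$. Say $\tau<\tau'$. No token between the two may be born before $\tau$, since the earliest token never dies. This has probability $e^{-\tau x}$. Tokens born after $\tau'$ are irrelevant. Given that $m$ tokens are born between them during $(\tau,\tau')$, the later added token survives with a probability $f_m$ that does not depend on $x$, by scaling. Appending one more token to these $m$ does not alter their fate, so $f_{m+1}\le f_m$. Since $m$ is Poisson with mean $(\tau'-\tau)x$, the claim follows.

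Let $p(x)\,dx$ be the mean number per unit length of gaps between consecutive $1$-leaders with length in $dx$. By the Mecke formula \citep{LP}, for $x>1$,
\[
p(x)\le\iint S_1(\tau)S_1(\tau')w(\tau,\tau',x)\,d\tau\,d\tau'
\le\nu:=\iint S_1(\tau)S_1(\tau')w(\tau,\tau',1)\,d\tau\,d\tau' .
\]
By the same formula and scaling, mergers at scales in $dx$ have density
\[
\iint S_x(\tau)S_x(\tau')w(\tau,\tau',x)\,d\tau\,d\tau'\;dx=\nu x^{-2}dx .
\]
Each merger at a scale above $1$ kills a $1$-leader, so $\nu\le\kappa$. Thus $p/\kappa$ is a probability density on $(1,\infty)$ bounded by $1$. Its mean, which equals $1/\kappa$, is at least $3/2$.

\emph{Basins.} Let $P$ be a token, and let $w_1>w_2>\cdots$ be its successive right neighbors as later tokens are born. The ratios $(w_{i+1}-P)/(w_i-P)$ are independent and uniform. Almost surely some $w_{i+1}$ is within distance $1$ of $P$ and closer to $P$ than to $w_i$. If $P$ is a $1$-leader, this token merges into $P$. \qed

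\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write w.h.p.\ for ``with probability tending to one'' along \eqref{eq:regime}, and all inequalities are meant for large $r$. After doubling $\rho$, the first $n$ tokens are w.h.p.\ born before $\rho$. In statements about the dynamics, ``token'' now means a token born before $\rho$.

We work in the window $\cW=[-\Theta r,\Theta r]$, where the constant $\Theta\ge32$ is chosen in Section~\ref{app:end}. Set
\[
\mu=(\log r)^{1/2},\qquad g=(\log r)^{9/10},\qquad \ell=(\log r)^{10},\qquad X=r^{1/100},\qquad \eps=r^{-3}.
\]
For $J=(a,b)$ write $J^e=(a+e,b-e)$. For $|u|\le\Lambda/2$ we have $u^2/5\le U(u)\le u^2/2$ and $|U'(u)|\le|u|$, and $U'(u)$ has the sign of $u$. For large $\beta$ we also have
\begin{equation}\label{eq:kernel}
U'(u)\ge u/2\quad(0\le u\le\sqrt\beta),\qquad G''(u)\ge G(u)/2\quad(3\le|u|\le\Lambda/2).
\end{equation}
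The second bound follows from $G''/G=\beta\sin^2(u/\sqrt\beta)-\cos(u/\sqrt\beta)$.

\subsection{A priori estimates}

The total number of tokens may be arbitrarily large compared with $r$, so we first localize.

\begin{lemma}\label{lem:count}
There is $C_0=C_0(\rho)\ge4$ such that, with $N_s=e^{C_0(s+\log r)}$, the following holds w.h.p.\ for all $0\le s\le\Theta r$. At most $N_s$ tokens visit $\cW$ during $[0,t_s]$, and
\begin{equation}\label{eq:tail}
\sum_{j:\,|y_j(t)-y|\ge u}(G+|G'|)(y-y_j(t))\le N_sG(u)\qquad(y\in\cW,\ t\le t_s,\ 0\le u\le\Theta r).
\end{equation}
\end{lemma}

\begin{proof}
Let $R_i=e^{(10\rho+2)i}$ for integers $i\ge\log r$. By Markov's inequality, w.h.p.\ at most $R_i^2$ tokens start within $5R_i$ of the origin, for every $i$. If $R_i\le\Lambda/5$, each of the arcs $\pm[R_i,2R_i]$ contains an initially empty arc of length $10i$, except with probability at most
\[
2(1-e^{-10\rho i})^{\lfloor R_i/(10i)\rfloor}\le2\exp(-e^i).
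\]
So w.h.p.\ all these \emph{gaps of order $i$} exist. Let $\mathcal B_i$ consist of the tokens that start between the two gaps of order $i$, on the side of the origin. If $R_i>\Lambda/5$, let it consist of all tokens. Then $|\mathcal B_i|\le R_i^2$.

Put $m=\lceil\max(s,\log r)\rceil$ and $\gamma(u)=(1+u)e^{-u^2/5}$. Suppose that so far no token has penetrated a gap of order at least $m$ by more than $1$. Then for $i\ge m$ the tokens outside $\mathcal B_i$ are at distance at least $R_i$ from the origin. The token that has penetrated deepest into a gap of order $i$ from one side is pulled inward only by tokens at distance at least $9i$. Its inward speed is at most
\[
R_{i+1}^2\gamma(9i)+\sum_{l>i}R_{l+1}^2\gamma(R_l/2)\le e^{-i^2}.
\]
The supposition therefore persists until time $e^{m^2}\ge t_s$.

Since $R_m\ge r^2$, only tokens of $\mathcal B_m$ visit $\cW$ in this time. In \eqref{eq:tail}, the tokens outside $\mathcal B_m$ contribute at most $\sum_{l\ge m}R_{l+1}^2\gamma(R_l/2)\le G(\Theta r)$. Each token of $\mathcal B_m$ contributes at most $\max\{(1+r^2)G(u),\gamma(r^2)\}=(1+r^2)G(u)$.
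\end{proof}

From now on we assume the conclusion of Lemma~\ref{lem:count}. By \eqref{eq:kernel}, $U(u+c\mu)-U(u)\ge cu\mu/2$. Also $s\mu\gg s+\log r$ for $s\ge g/2$. Hence, for any fixed $p,c>0$,
\begin{equation}\label{eq:margin}
N_s^p\,G(u+c\mu)\le G(u)\qquad(g/2\le s\le\Theta r,\ \ s/4\le u\le\Theta r).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $g/2\le s\le2r$ and $\eps'=N_s^{-2}$. The following statements and their mirror images hold in $\cW$ at times up to $t_s$.
\begin{itemize}
\item[(a)] If tokens $1,\dots,k$ avoid an interval $J$ of length at least $s+\mu$ at time $T$, they avoid $J^\eps$ during $[T,t_s]$.
\item[(b)] A token with no earlier token within distance $s+\mu$ during $[T,t_s]$ moves at most $\eps$ in that time.
\item[(c)] Let $s/4\le u\le s$. If at time $t$ the tokens earlier than $k$ avoid $(y-u-\mu,y+\eps')$ and one of them lies in $[y+\eps',y+u]$, then $v_k(y,t)\ge\eps'G(u)/12$.
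\item[(d)] Let $a<b<p$ with $b-a\ge s+\mu$ and $p-b\le s-\mu$. Let $i\le k$ and $T\le t_s/2$. Suppose that during $[T,t_s]$ tokens $1,\dots,k$ avoid $(a,b)$, tokens $1,\dots,i$ avoid $(a,p)$, and token $i$ lies in $[p,p+1]$. Then tokens $1,\dots,k$ avoid $(a,p-\eps)$ at time $t_s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a), (b). While the penetration into $J$ is less than $1$, the deepest token on either side is pulled inward only from distance at least $s+\mu-2$. By \eqref{eq:tail} and \eqref{eq:margin}, its inward speed is at most $N_sG(s+\mu-2)\le\eps/t_s$. The same speed bound gives (b).

(c). Write $W_k=W_++W_-$, where $W_+$ comes from the tokens in $[y+\eps',y+u+\mu)$. Then $W_+\ge G(u)$, and $\partial_yW_+\ge\eps'W_+/2$ by \eqref{eq:kernel}. Also $W_-+|\partial_yW_-|\le N_sG(u+\mu)\le\eps'G(u)/4$. Therefore
\[
v_k\ge\frac{\eps'W_+/4}{2+W_+}\ge\frac{\eps'G(u)}{12}.
\]

(d). Let $j_1<\dots<j_q$ be the tokens with index in $(i,k]$ that visit $\cW$ by time $t_s$, so $q\le N_s$. Put $u=s-\mu+1$ and $\Delta=12s/(\eps'G(u))$. By \eqref{eq:margin}, $N_s\Delta\le t_s/2$. We claim that token $j_l$ avoids $(a,p-l\eps')$ from time $T+l\Delta$ on. By induction, all earlier tokens avoid $(a,p-(l-1)\eps')$ from time $T+(l-1)\Delta$ on. Then (c) shows that $v_{j_l}\ge s/\Delta$ on $[b,p-l\eps']$. If the token is in this interval, it leaves to the right within time $\Delta$. It cannot enter from either side. The claim follows, and $q\eps'\le\eps$.
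\end{proof}

\subsection{An empty cell follows the elder rule}

Call a chain \emph{generic} if its skeleton is born before $\rho$, has at most $(\log r)^2$ points, and the distances of any two distinct pairs of skeleton points differ by at least $6\mu$.

\begin{lemma}\label{lem:prop}
Consider a generic chain in an $s_*$-frame whose $s_*$-neighborhood lies in $\cW$, with last cell $I=(A,B)$. Let $g/2\le s_0\le s_1\le s_*-2\mu$ and $s_*\le2r$. Assume that
\begin{itemize}
\item skeleton points are at least $s_0+2\mu$ apart, and all tokens avoid $I^{1/r^2}$ at time $t_{s_0}$;
\item $I$ is open at scale $s_1$, and no skeleton point dies at a scale within $2\mu$ of $s_1$.
\end{itemize}
Then all tokens avoid $I^{1/r}$ during $[t_{s_0},t_{s_1}]$ and avoid $(\pi_{s_1}(A),\pi_{s_1}(B))^{1/r}$ at time $t_{s_1}$. Each skeleton point alive at scale $s_1$ stays within $1/r$ of its initial position during $[0,t_{s_1}]$.
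\end{lemma}

\begin{proof}
By Lemma~\ref{lem:skeleton} we may run the rule on the skeleton alone. By Lemma~\ref{lem:basic}(a,b), the endpoints of the frame move at most $\eps$ up to time $t_{s_1}$.

Let $x$ be the midpoint of $I$. Remove from $I_0$ the skeleton points of index at most $k$ that are alive at scale $s$, and let $J_k(s)$ be the component containing $x$. It increases with $s$ and decreases with $k$. An interior skeleton point of index $k$ lies in $J_{k-1}(s)$. Consider the statement
\begin{quote}
$H(s,e)$: for every $k$, tokens $1,\dots,k$ avoid $J_k(s)^e$ at time $t_s$, and the skeleton points alive at scale $s$ have stayed within $e$ of their initial positions up to time $t_s$.
\end{quote}
If $J_k(0)\ne I$, then $J_k(0)$ initially contains none of the tokens $1,\dots,k$. So the first assumption and Lemma~\ref{lem:basic}(a,b) give $H(s_0,r^{-2})$.

Assume $H(s,e)$ with $e\le1/(2r)$, and let $\sigma$ be the least distance between skeleton points alive at scale $s$. We show that $H(s',e+2\eps)$ holds in two cases.

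\emph{Waiting: $s\le s'\le\min(\sigma-2\mu,s_1)$.} Each $J_k(s)$ has length at least $\sigma$, and each living interior skeleton point of index $k$ is at distance at least $\sigma$ from the ends of $J_{k-1}(s)$. Apply Lemma~\ref{lem:basic}(a,b) at scale $s'$.

\emph{Merging: $s=\sigma-2\mu$ and $s'=\sigma+2\mu\le s_1$.} At scale $\sigma$ a point $Q$ merges into a point $P$, of index $i$ say. Since $I$ remains open, they are on the same side of $x$, and we may assume $x<Q<P$. All other distances between living skeleton points are at least $\sigma+6\mu$. Put $e'=e+\eps$. As in the first case, up to time $t_{s'}$ tokens $1,\dots,k$ avoid $J_k(s)^{e'}$, and the living skeleton points other than $Q$ stay within $e'$ of their initial positions.

The interval $J_k$ changes only if $J_k(s)=(a_0,Q)$ for some $a_0$, and then $J_k(s')=(a_0,P)$. In that case $i<k$ and $(a_0,P)\subset J_i(s)$. Apply Lemma~\ref{lem:basic}(d) at scale $s'$ with $T=t_s$, $a=a_0+e'$, $b=Q-e'$ and $p=P-e'$. This gives $H(s',e+2\eps)$.

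Alternating the two steps at most $2(\log r)^2+1$ times, we reach $H(s_1,e)$ with $e\le1/(2r)$. During every step all tokens avoid $I^{1/r}$. For the last token $k$ we have $J_k(s_1)=(\pi_{s_1}(A),\pi_{s_1}(B))$ by Lemma~\ref{lem:skeleton}.
\end{proof}

As a first application we bound how far tokens travel at early times.

\begin{lemma}\label{lem:barrier}
W.h.p.\ every subinterval of $\cW$ of length $X$ contains a point that no token touches during $[0,t_{\ell^2}]$. In particular, the trajectory during $[0,t_{\ell^2}]$ of any token that visits the middle half of $\cW$ in that time has diameter at most $X$.
\end{lemma}

\begin{proof}
Let $w_i=(-3/2)^ig$, and let $m=O(\log\log r)$ be least with $|w_m|\ge10\ell^2$. Call a stretch $[x-3|w_m|,x+3|w_m|]$ \emph{good} if
\begin{itemize}
\item its first $m+1$ tokens lie, in order of birth, within $g/100$ of $x+w_m,\dots,x+w_0$;
\item the chain of cells containing $x$ that these tokens define is generic;
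\item no token born before $\rho$ starts in the last cell.
\end{itemize}
The first condition has probability $(g/(300|w_m|))^{m+1}$. Given it, two distances are within $6\mu$ of each other with probability $O(m^4\mu/g)=o(1)$, and the $m+1$ tokens are born before $\rho$ w.h.p. The third condition then has conditional probability at least $e^{-3\rho g}$. So a stretch is good with probability $r^{-o(1)}$. A block of length $X/2$ contains $r^{1/100-o(1)}$ disjoint stretches, which are independent. By a union bound over consecutive blocks, w.h.p.\ every subinterval of $\cW$ of length $X$ contains a good stretch.

In a good stretch the first two tokens bound a $|w_m|$-frame. For $i\le m-2$, the closest pair among the points labeled $i,\dots,m$ is $\{i,i+2\}$, at distance about $\frac54|w_i|$. These two lie on the same side of $x$, so the last cell stays open up to scale $|w_m|$. Apply Lemma~\ref{lem:basic}(a) up to scale $s_0=g/2$. Then apply Lemma~\ref{lem:prop} with some $s_1\in[\ell^2,2\ell^2]$ that is not within $2\mu$ of a death scale. No token touches $x$ up to time $t_{s_1}$.
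\end{proof}

\subsection{Finding a gate}

Fix $i$ with $2^{i+4}\le\Theta$ and work on $F_i$. Start from the frame given by $F_i$, and consider an infinite \emph{adapted} chain: the piece chosen after each cut depends only on the tokens born up to that cut. By the strong Markov property of the Poisson process, the relative positions of the successive cuts are independent and uniform.

Call the cell $I_m$ a \emph{gate} if $\ell\le|I_m|\le\ell^2$ and the skeleton points of $I_0\supset\dots\supset I_m$ are at least $0.8|I_m|$ apart. The endpoints of a gate survive long enough to absorb everything between them.

\begin{lemma}\label{lem:gate}
W.h.p.\ the chain contains a gate, and the chain stopped at its first gate is generic.
\end{lemma}

\begin{proof}
Let $L_j=|I_j|$, and let $\xi_jL_{j-1}$ be the length of the shorter piece at the $j$th cut. The $\xi_j$ are independent and uniform on $(0,1/2)$, and
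\[
\xi_jL_{j-1}\le L_j\le(1-\xi_j)L_{j-1}.
\]
The least spacing of the skeleton of $I_j$ is $D_j=\min_{l\le j}\xi_lL_{l-1}$. Since $\P(\xi_j\ge1/4)=1/2$, the expected number of $j$ with $L_j$ in a given dyadic range is bounded. Let $j_0$ be the first index with $L_{j_0}\le\ell^2$. For fixed $H>1$,
\begin{equation}\label{eq:spacing}
\P(D_{j_0}<\ell^2/H)\le\E\sum_{j\le j_0}\frac{2\ell^2}{HL_{j-1}}\le\frac CH .
\end{equation}

Put $\xi'_l=\xi_{j_0+l}$ for $l\ge1$, extend this to a two-sided independent sequence with the same marginals, and let
\[
Y_p=\inf_{j\le p}\frac{\xi'_j}{\prod_{l=j}^p(1-\xi'_l)},\qquad\text{so that}\qquad Y_p=\frac{\min(Y_{p-1},\xi'_p)}{1-\xi'_p}.
\]
This sequence is stationary and ergodic. It is positive almost surely, because the products decay exponentially while $\xi'_{-j}\ge j^{-2}$ for all large $j$. A long enough run of values $\xi'_p\ge0.45$ takes any positive value of $Y$ above $0.8$. So $\P(Y_0\ge0.8)>0$, and almost surely there is a first $p\ge1$ with $Y_p\ge0.8$ and $\prod_{l=1}^p(1-\xi'_l)\le1/H$.

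If $D_{j_0}\ge\ell^2/H$, it follows that $D_{j_0+p}\ge0.8L_{j_0+p}$ and $L_{j_0+p}\ge(\ell^2/H)\prod_{l=1}^p\xi'_l$. The law of the last product does not depend on $r$, so this lower bound exceeds $\ell$ w.h.p. Letting $H\to\infty$ in \eqref{eq:spacing} shows that a gate exists w.h.p.

The expected number of cells of length at least $\ell$ is $O(\log r)$, so w.h.p.\ there are at most $(\log r)^2-2$. The frame is born at a time of order $1/r$, and the expected total waiting time for the cuts of these cells is $O(\ell^{-1}\log r)$. So the gate is born before $\rho$ w.h.p.

It remains to compare distances. The distances from a new cut to two older points on the same side of it differ by at least $0.8\ell$, by the definition of a gate. Every other coincidence within $6\mu$ created by the $j$th cut confines it to one of $O(j^3)$ intervals of length $O(\mu)$. These events have total probability $O((\log r)^8\mu/\ell)=o(1)$.
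\end{proof}

\subsection{Gates become empty}

\begin{lemma}\label{lem:empty}
Let $I$ be the first gate of an adapted chain, and let $L=|I|$. W.h.p.\ all tokens avoid $I^{1/r^2}$ at time $t_{0.7L}$.
\end{lemma}

\begin{proof}
Write $I=(A,B)$, let $x$ be its midpoint, and let $\tau_*$ be the birth time of its later endpoint. This is a stopping time, and $\tau_*<\rho$ w.h.p. Put
\[
s=0.7L,\qquad \eps'=N_s^{-2},\qquad \Delta=t_{0.6L},\qquad Z=[x-\mu,x+\mu].
\]
Initially, neither $A$ nor $B$ has an earlier token closer than $0.8L$. By Lemma~\ref{lem:basic}(a,b), up to time $t_s$ both move at most $\eps$, and the tokens born by $\tau_*$ avoid $I^\eps$.

Call a token \emph{near} if it is born in $(\tau_*,\rho)$ and starts within $2X$ of $x$. W.h.p.\ there are at most $X^2$ near tokens and the conclusion of Lemma~\ref{lem:barrier} holds. We assume both in Steps 1 and 2. Then the other tokens born after $\tau_*$ do not enter $I$ before $t_s$. Note that $(2X^2+2)\Delta\le t_s$.

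For $\tau\in(\tau_*,\rho)$, let $q(\tau)$ be the number of near tokens born before $\tau$. The \emph{stage} of $\tau$ is the time interval $[2q(\tau)\Delta,(2q(\tau)+1)\Delta]$. Let $W^\tau$ and $v^\tau$ be the fields \eqref{eq:field} generated by the tokens born strictly before $\tau$. For $|z-x|\le2X$, the \emph{probe} $(z,\tau)$ is the solution of
\[
\dot y=v^\tau(y,t),\qquad y(0)=z .
\]
It is the trajectory that a token born at $(z,\tau)$ would follow. Call the probe \emph{stuck} if it stays within $2X$ of $x$ until the end of its stage, and throughout its stage it lies in $Z$ while all tokens born before $\tau$ avoid $I^1$.

\medskip
\emph{Step 1: it suffices that no near token is stuck.} We show by induction that the $l$th near token avoids $I^{\eps+l\eps'}$ during $[2l\Delta,t_s]$. From time $2(l-1)\Delta$ on, its predecessors avoid $I^{\eps+(l-1)\eps'}$. Apply Lemma~\ref{lem:basic}(c) with $u=L/2-\mu+1$. On $[x+\mu,B-\eps-l\eps']$ its velocity field is at least $\eps'G(L/2)/12\ge L/\Delta$. The mirror statement holds on the left.

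If the token stayed in $Z$ throughout its stage, it would be stuck, by Lemma~\ref{lem:barrier}. So it is outside $Z$ at some time in its stage. Within a further time $\Delta$ it is outside $I^{\eps+l\eps'}$, and it cannot return. This completes the induction, and $\eps+X^2\eps'\le r^{-2}$.

\medskip
\emph{Step 2: a distant token separates two probes.} Call a pair $\tau<\tau'$ \emph{decisive} if, among the tokens born in $[\tau,\tau')$, one starts at a distance $d\in[10X,r]$ from $x$ and all others start at distance at least $d+10X$. We claim that if such a pair has $q(\tau)=q(\tau')$, then $(z,\tau)$ and $(z,\tau')$ are not both stuck.

Suppose they are. By symmetry assume that the distinguished token starts to the right of $x$. With $w=W^{\tau'}-W^\tau$,
\[
v^{\tau'}-v^\tau=\frac{\partial_yw-v^\tau w}{1+W^{\tau'}} .
\]
Let $|y-x|\le2X$ and $t\le t_s$. By \eqref{eq:tail}, $|v^\tau|\le L+N_sG(L)\le L+1$. By Lemma~\ref{lem:barrier}, the distinguished token is to the right of $y$, at a distance in $[d-3X,d+3X]$. It contributes at least
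\[
(7X/2-L-1)\,G(d+3X)\ge2G(d+3X)
\]
to the numerator. The other tokens in $w$ are at distance at least $d+7X$ from $y$. By \eqref{eq:tail} and \eqref{eq:margin}, their total contribution has absolute value at most $(L+2)N_sG(d+7X)\le G(d+3X)$. Hence
\begin{equation}\label{eq:push}
v^{\tau'}-v^\tau\ge\frac{G(2r)}{1+N_s}\ge e^{-3r^2}.
\end{equation}
Let $D(t)$ be the position of the probe $(z,\tau')$ minus that of the probe $(z,\tau)$. Then $D(0)=0$, and \eqref{eq:push} gives $D\ge0$ until the end of their common stage.

During the stage, every token born before $\tau$ is at distance at least $0.49L$ from $Z$, and $B$ is within $0.51L$ of every point of $Z$. By \eqref{eq:tail} and \eqref{eq:kernel}, on $Z$ we have
\[
W^\tau+|\partial_yW^\tau|\le N_sG(0.49L)\le1,\qquad \partial_y^2W^\tau\ge G(0.51L)/2 .
\]
Since $2(0.49)^2>(0.51)^2$, we also have $(N_sG(0.49L))^2\le G(0.51L)/4$. Therefore
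\[
\partial_yv^\tau=\frac{(1+W^\tau)\,\partial_y^2W^\tau-(\partial_yW^\tau)^2}{(1+W^\tau)^2}\ge\lambda:=\frac{G(0.51L)}{16}\qquad\text{on }Z .
\]
Thus $\dot D\ge e^{-3r^2}+\lambda D$ during the stage, and at its end $D\ge e^{-3r^2}(e^{\lambda\Delta}-1)$. But $\lambda\Delta\ge e^{c\ell^2}\ge r^3$ for an absolute $c>0$, while $D\le2\mu$. This contradiction proves the claim.

\medskip
\emph{Step 3: few probes are stuck.} Given the process up to $\tau_*$, the later tokens form a fresh Poisson process. A pair $\tau<\tau'$ of later birth times fails to be decisive only if no token born between them starts within $r$ of $x$, or one starts within $10X$, or the two smallest distances differ by less than $10X$. This has probability at most
\[
e^{-2r(\tau'-\tau)}+40X(\tau'-\tau).
\]
Split $(\tau_*,\rho)$ into at most $\lceil\rho/h\rceil$ slots $S$ of length at most $h=r^{-1/2}$. Let $\zeta_S$ be the area of the set of pairs in $S\times S$, taken in either order, that are not decisive. Then
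\[
\E\zeta_S\le h/r+40Xh^3\le41Xh^3 .
\]
If no near token is born in $S$, then $q$ is constant on $S$. By Step 2, for each $z$ the set of $\tau\in S$ for which $(z,\tau)$ is stuck then has measure at most $\sqrt{\zeta_S}$. So w.h.p.\ the area $\alpha$ of the set of all stuck probes $(z,\tau)$ satisfies
\[
\alpha\le4X\Big(X^2h+\sum_S\sqrt{\zeta_S}\Big).
\]
The right side has expectation $O(X^3h+X^{3/2}h^{1/2})=o(1)$. Hence $\alpha\to0$ in probability.

Whether $(z,\tau)$ is stuck depends only on the tokens born strictly before $\tau$. So the stuck probes form a predictable set, and the expected number of Poisson points in a predictable set is its expected area. Truncating this set at the birth time at which its area reaches $a>0$ gives
\[
\P(\text{some near token is stuck})\le a+\P(\alpha\ge a).
\]
Since $a$ is arbitrary, Step 1 finishes the proof.
\end{proof}

\subsection{Conclusion of the proof}\label{app:end}

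Center $\cA$ at the origin and fix $\eps_0>0$. By \eqref{eq:frames} there is $i_0$ such that, with probability at least $1-\eps_0$, two events $F_{i'}$ and $F_i$ occur with $2^{i'}>M$ and $i'+2\le i\le i_0$. Take $\Theta=2^{i_0+4}$. It suffices to prove that the conclusions hold w.h.p.\ on $F_{i'}\cap F_i$ for each such pair.

Let $P_0<\dots<P_p$ be the $r$-leaders of the infinite sequence in the larger frame, including its endpoints. Then $p\le2^{i+2}$. The endpoints of the smaller frame are leaders, so $\cA\subset(P_1,P_{p-1})$.

After scaling by $r$, the law of the configuration in the frame does not depend on the parameters. This has two consequences. First, the $P_l$ are born at times of order $1/r\ll n/\Lambda$, so w.h.p.\ they are among the first $n$ tokens. Second, only finitely many tokens in the frame die at scales in $[r/2,2r]$, and almost surely none dies at scale $r$. Every $t\in\cT$ equals $t_s$ for some $s=(1+o(1))r$. So w.h.p., for all these $s$, we have $\pi_s=\pi_r$ in the frame and no death there occurs at a scale within $2\mu$ of $s$.

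In the rest of the proof ``open'' means open at scale $r$. By monotonicity of $\pi_r$,
\begin{equation}\label{eq:between}
\text{a leader strictly between $\pi_r(A)$ and $\pi_r(B)$ lies in $(A,B)$.}
\end{equation}
When a token $z$ cuts an open cell, at least one piece is open. If both are, then $\pi_r(z)$ lies in the cell by \eqref{eq:between} and is not later than $z$, so $z$ is a leader. A chain of open cells thus branches at most $2^{i+2}$ times. Each word in $\{\text{left},\text{right}\}^{2^{i+2}}$ defines an adapted chain by prescribing the choices at the branchings, and every chain of open cells arises in this way. The number of words is fixed, so Lemmas~\ref{lem:gate} and~\ref{lem:empty} hold w.h.p.\ for all these chains at once.

For $1\le l\le p$, follow the chain whose cells $(A,B)$ satisfy $\pi_r(A)\le P_{l-1}$ and $\pi_r(B)\ge P_l$. Exactly one piece has this property after each cut. Let $\Gamma_l=(A_l,B_l)$ be its first gate. Both endpoints are alive at scale $0.7|\Gamma_l|$, so $\Gamma_l$ contains no $r$-leader. By \eqref{eq:between} and Lemma~\ref{lem:skeleton},
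\[
P_{l-1}=\pi_r(A_l)\le A_l<B_l\le\pi_r(B_l)=P_l .
\]
Lemma~\ref{lem:empty} allows us to apply Lemma~\ref{lem:prop} with $s_0=0.7|\Gamma_l|$, $s_1=s$ and $s_*=2r$. It shows that $P_{l-1}$ and $P_l$ move at most $1/r$ up to time $t=t_s$, and that $(P_{l-1},P_l)^{1/r}$ is empty at time $t$. This proves (i) and (ii).

The lemma also shows that no token touches the midpoint $x_l$ of $\Gamma_l$ during $[t_{\ell^2},t]$. So for $1\le l<p$, the tokens within $1/r$ of $P_l$ at time $t$ are exactly those in $(x_l,x_{l+1})$ at time $t_{\ell^2}$. By Lemma~\ref{lem:barrier} these are the tokens that start in $(x_l,x_{l+1})$, apart from tokens that start within $X$ of its ends. By monotonicity, the basin of $P_l$ also agrees with $(x_l,x_{l+1})$ up to $\ell^2\le X$ at each end.

Finally, the frame contains of order $nr/\Lambda\to\infty$ of the first $n$ tokens. By the Glivenko--Cantelli theorem, w.h.p.\ every subinterval of $\cW$ of length $b$ contains $(b+o(r))n/\Lambda$ of their initial positions, uniformly over subintervals. Since $pX=o(r)$, this proves (iii) and (iv). \qed

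\section{Proofs of the corollaries}\label{app:cor}

Partition $\T$ into $\lfloor\Lambda/r\rfloor$ equal arcs. By rotation invariance, the error probabilities in Theorem~\ref{thm:main} are the same for all of them.

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The number of tokens starting in one arc, divided by $nr/\Lambda$, has bounded second moment. So (iii) implies that the expected number of exceptional tokens per arc is $o(nr/\Lambda)$. Summing over the arcs gives the first claim.

Each arc contains a bounded number of leaders, and a bounded number of left endpoints of maximal empty arcs longer than $r/2$. W.h.p.\ no leader is within $1/r$ of the ends of a given arc. By (i) and (ii), applied to the concentric arc of length $5r$, the two numbers then agree w.h.p.\ for all $t\in\cT$. Hence the largest difference over $\cT$ between $\cN(t)$ and the number of $r$-leaders has expectation $o(\Lambda/r)$.

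By Section~\ref{app:frames}, the number of leaders in one arc has mean $\kappa+o(1)$. Outside an event of arbitrarily small probability, it equals a bounded function of the Poisson points within distance $O(r)$. Chebyshev's inequality shows that the total is $(\kappa+o(1))\Lambda/r$ w.h.p.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capture}]
Strong centers of separation $r$ are $\theta r$-leaders, and each arc contains at most two of them. By Proposition~\ref{prop:kappa} and scaling, choose $a>0$ so that, in the line model, an interval of length $2r$ contains a $\theta r$-leader with basin shorter than $2ar$ with probability less than $\eps/4$.

If no $r_0$ worked, there would be a sequence of counterexamples with $r\to\infty$ and $r/\Lambda\to0$. Along it, \eqref{eq:regime} holds at scale $\theta r$ with $\eta=0$. By Theorem~\ref{thm:main}(i,iv), a given arc contains an unsuccessful center with probability at most $\eps/4+o(1)$. The expected number of unsuccessful centers is then at most $(\eps/2+o(1))\Lambda/r$, a contradiction.
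\end{proof}

\section{Proof of Theorem~\ref{thm:frozen}}\label{app:frozen}

Here $C$ and $c$ denote positive absolute constants. The first token does not move. Fix $k\ge2$ and $t$, and put
\[
a=\frac{k-1}{\Lambda},\qquad d_j=\int_0^t|\dot y_j|,\qquad \omega(u)=e^{-|u|}.
\]
The functions $G,|G'|,|G''|$ are at most $C\omega$, uniformly in $\beta\ge1$. Define
\[
\xi=\sum_f\Big|\frac1a\sum_{j<k}f(z_j-z_k)-\int_\T f\Big|,\qquad
\psi=\frac1a\sum_{j<k}d_j\big(\omega(z_j-z_k)+\omega(y_j-z_k)\big),
\]
where $f$ ranges over $G$, $G'$, $\omega$ and $\mathbf 1_{[-1,1]}$. Let $\chi=d_k+\xi+\psi$. The point $z_k$ is uniform and independent of the earlier trajectories, so
\begin{equation}\label{eq:moments}
\E\xi^2\le\frac Ca,\qquad \E\psi\le\frac4{k-1}\sum_{j<k}\E d_j .
\end{equation}
For $f\in\{G,G',\omega\}$, treating the cases $d_j\le1$ and $d_j>1$ separately gives
\begin{equation}\label{eq:sums}
\Big|\frac1a\sum_{j<k}f(y_j-z_k)-\int_\T f\Big|\le\xi+C\psi .
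\end{equation}

Suppose first that $\chi\le c$ for a small $c$. Replacing $z_k$ by $y_k$ in \eqref{eq:sums} costs at most $Cd_k$. Since $\int G'=0$ and $\int G\ge1$, we get $|\partial_yW_k|\le Ca\chi$ and $W_k\ge a/2$ at $y_k$. So $|\dot y_k|\le C\chi$.

In general, split the tokens at a distance $u\ge0$ from $y_k$. We have $|G'(x)|\le uG(x)$ for $|x|\le u$, and $|G'(x)|\le Ce^{-u^2/10}\omega(x)$ for $|x|\ge u$. With \eqref{eq:sums} this gives
\begin{equation}\label{eq:speed}
|\dot y_k|\le u+\frac{Ce^{d_k-u^2/10}\,a(1+\chi)}{1+W_k}.
\end{equation}
If $\xi\le1$, at least $a$ earlier tokens start within distance $1$ of $z_k$, and their values $d_j$ sum to at most $3a\psi$. At least $a/2$ of them therefore have $d_j\le6\psi$, and $W_k\ge\frac a2e^{-(1+6\chi)^2/2}$. Taking $u=C(1+\chi)$ in \eqref{eq:speed} yields $|\dot y_k|\le C(1+\chi)$. If $\xi>1$, use $W_k\ge0$ and $u=C(1+\chi+\log(1+a))$. In all cases,
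\[
|\dot y_k|\le C\chi+C\log(1+a)\,\mathbf 1_{\{\xi>1\}} .
\]

Let $e_k(t)=\E d_k$. By \eqref{eq:moments} and $\log(1+a)\le\sqrt a$,
\[
\dot e_k\le C\Big(\sqrt{\Lambda/k}+e_k+\frac1{k-1}\sum_{j<k}e_j\Big).
\]
We have $\frac1{k-1}\sum_{j<k}j^{-1/2}\le3k^{-1/2}$. So for every $n$ the function $m(t)=\max_{k\le n}\sqrt{k/\Lambda}\,e_k(t)$ satisfies $m(t)\le C\int_0^t(1+m)$. Gr\"onwall's inequality completes the proof. \qed

\end{document}
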